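\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=0.8in]{geometry}
\usepackage[colorlinks,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{A note on an elementary proof of time-uniform concentration for matrix products}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the any-time concentration inequality of Pham and Rinaldo for random matrix products. One expansion of a trace replaces the uniform smoothness of the Schatten norms. The proof also removes the extra factor $\|\E\bm Z_n\|$ from their boundary.
\end{abstract}

\section{Introduction}

Consider i.i.d.\ positive-semidefinite $d\times d$ random matrices $\bm X_1,\bm X_2,\dots$ with mean $\bm\Sigma$, deterministic step sizes $\eta_i\ge0$, and the product
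\[
\bm Z_n:=(\bm I_d+\eta_n\bm X_n)\cdots(\bm I_d+\eta_1\bm X_1),
\]
which drives Oja's algorithm. Writing $\|\cdot\|$ for the operator norm, we look for thresholds $r_n$ such that
\[
\Prob\big(\exists n\colon \|\bm Z_n-\E\bm Z_n\|\ge r_n\big)\le\delta .
\]

For a fixed $n$, Henriksen and Ward \cite{HW} obtained a bound by expanding the product and applying the matrix Bernstein inequality, and Kathuria, Mukherjee and Srivastava \cite{KMS} used the matrix Freedman inequality. Huang, Niles-Weed, Tropp and Ward \cite{HNTW} proved a sharper bound. It rests on the uniform smoothness of the Schatten classes \cite{BCL}, in its sharp martingale form \cite{RX}, and on two coupled moment recursions. Pham and Rinaldo \cite{PR} made this bound uniform in time. They apply Doob's inequality to $\|(\E\bm Z_n)^{-1}\bm Z_n-\bm I_d\|$ on geometric epochs and import the moment estimates of \cite{HNTW}. Passing back to $\bm Z_n-\E\bm Z_n$ costs them a factor $\|\E\bm Z_n\|$.

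This note proves their theorem without any earlier matrix concentration result. We keep their use of Doob's inequality on epochs (the stitching device, see \cite{HRMS}) and make two changes. First, $\|\bm Z_n-\E\bm Z_n\|$ is already a submartingale, so no auxiliary process is needed and no factor is lost. Second, we expand one trace and discard the terms of mean zero. The other terms are bounded using only submultiplicativity and $|\tr\bm W|\le m\|\bm W\|$ for $m\times m$ matrices.

The ingredients have precedents. Discarding terms in which an index occurs once is the classical moment method, and Boedihardjo \cite{Bo} compares trace moments of matrix sums with scalar moments. The Hermitian dilation is standard \cite{Tr}. The conditional mean in Step~1 comes from the decomposition \cite[(5.4)]{HNTW}, and our test function is a polynomial analog of $\cosh-1$, which is used for sums in \cite{MR}, for example.

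\section{Settings and results}

Let $\sigma_i$ be constants, with $\sigma_1>0$, such that $\eta_i\|\bm X_i-\bm\Sigma\|\le\sigma_i$ almost surely. Put
\[
\bm E_n:=\E\bm Z_n,\qquad M_n:=\prod_{i=1}^n\|\bm I_d+\eta_i\bm\Sigma\|,\qquad V_n:=\sum_{i=1}^n\sigma_i^2 .
\]
By independence $\bm E_n=\prod_{i\le n}(\bm I_d+\eta_i\bm\Sigma)$, so $\|\bm E_n\|=M_n\ge1$. The step-size condition of \cite{PR} is
\begin{equation}\label{cond}
M_n\sqrt{2V_n\log(d/\delta)}\le1 .
\end{equation}
Let $\mathcal N$ be the set of $n\ge1$ that satisfy it. When \eqref{cond} is assumed throughout, $\mathcal N$ contains every $n$.

\begin{thm}\label{main}
Let $0<\delta\le d/\sqrt e$ and $\eta>1$, and let $h$ be a positive function with $\sum_{k\ge0}1/h(k)\le1$. Set
\begin{align*}
k_n&:=\min\big\{k\ge0\colon\lceil\eta^k\rceil\le n\le\lfloor\eta^{k+1}\rfloor\big\},\\
b(\delta,n)&:=eM_n\sqrt{2V_n\log(d/\delta)} .
\end{align*}
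Then
\[
\Prob\left(\exists n\in\mathcal N\colon\|\bm Z_n-\bm E_n\|\ge b\Big(\frac{\delta}{h(k_n)},\lfloor\eta^{k_n+1}\rfloor\Big)\right)\le\delta .
\]
In particular, the same holds for the larger threshold $t(\delta,n)=\|\bm E_n\|\,b(\delta,n)$ of \cite[Theorem~1]{PR}.
\end{thm}

For $d\ge2$, every $\delta\in(0,1)$ is allowed. For $d=1$, the statement in \cite{PR} is false without some restriction on $\delta$; see Remark~\ref{conventions}.

\medskip
\noindent\textbf{Proof of Theorem \ref{main}.} Write
\[
\bm D_n:=\bm Z_n-\bm E_n,\qquad \bm A_i:=\bm I_d+\eta_i\bm\Sigma,\qquad \bm B_i:=\eta_i(\bm X_i-\bm\Sigma).
\]
The first three steps show that
\begin{equation}\label{max}
\Prob\Big(\max_{n\le N}\|\bm D_n\|\ge b(\varepsilon,N)\Big)\le\frac\varepsilon2
\qquad\text{if } 0<\varepsilon\le d/\sqrt e\ \text{ and }\ b(\varepsilon,N)\le e,
\end{equation}
and the fourth is a union bound. Fix such $\varepsilon$ and $N$, and set
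\[
\ell:=\log(d/\varepsilon),\qquad s:=\sqrt{2V_N\ell},\qquad \tau_i:=\sigma_i/s .
\]
Then $\ell\ge1/2$, $b(\varepsilon,N)=esM_N$, $0<s\le1$ and $\sum_{i\le N}\tau_i^2=1/(2\ell)$.

\medskip
\textit{\underline{Step 1: The deviation is a submartingale.}} In the natural filtration, $\E[\bm D_n\mid\mathcal F_{n-1}]=\bm A_n\bm D_{n-1}$. Since $\bm\Sigma$ is positive semidefinite, $\|\bm A_n^{-1}\|\le1$. Jensen's inequality therefore gives
\[
\E\big[\|\bm D_n\|\bigm|\mathcal F_{n-1}\big]\ge\|\bm A_n\bm D_{n-1}\|\ge\|\bm D_{n-1}\| .
\]

\textit{\underline{Step 2: Expanding a trace.}} Multiplying out $\bm Z_N=(\bm A_N+\bm B_N)\cdots(\bm A_1+\bm B_1)$ gives $\bm D_N=\sum_{S\ne\emptyset}\bm W_S$. Here $S\subseteq\{1,\dots,N\}$, and $\bm W_S$ is the ordered product with factor $\bm B_i$ for $i\in S$ and $\bm A_i$ for $i\notin S$. Define
\[
\bm H_\emptyset:=\bm I_{2d},\qquad
\bm H_S:=\frac1{sM_N}\begin{pmatrix}0&\bm W_S\\ \bm W_S^*&0\end{pmatrix}\quad(S\neq\emptyset),\qquad
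\bm H:=\sum_S\bm H_S .
\]
Because $s\le1\le\|\bm A_i\|$, we have $\|\bm H_S\|\le\prod_{i\in S}\tau_i$ for every $S$. For an even integer $q\ge2$, expand
\[
\tr\bm H^q=\sum_{S_1,\dots,S_q}\tr(\bm H_{S_1}\cdots\bm H_{S_q}).
\]
Choosing $S_1,\dots,S_q$ amounts to choosing, for each $i\le N$, the set $T_i=\{j\colon i\in S_j\}\subseteq\{1,\dots,q\}$. If some $|T_i|=1$, the term is linear in $\bm B_i$, which is centered and independent of the other factors, so the term has mean zero. Every other term is at most $2d\prod_i\tau_i^{|T_i|}$ in absolute value. Summing over each $T_i$ separately,
\begin{equation}\label{trace}
\E\tr\bm H^q\le2d\prod_{i=1}^Ng(\tau_i),\qquad g(x):=\sum_{j\ne1}\binom qjx^j=(1+x)^q-qx .
\end{equation}

The eigenvalues of $\bm H$ are $1\pm x_j$, where $x_1\ge\dots\ge x_d$ are the singular values of $\bm D_N/(sM_N)$. The function $\varphi(x):=(1+x)^q+(1-x)^q-2$ is nonnegative, increasing and convex on $[0,\infty)$. Hence
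\[
\varphi(x_1)\le\sum_j\varphi(x_j)=\tr\bm H^q-2d,
\]
and by Step~1 the process $\varphi(\|\bm D_n\|/(sM_N))$ is a nonnegative submartingale. Doob's inequality and \eqref{trace} yield
\[
\Prob\Big(\max_{n\le N}\|\bm D_n\|\ge esM_N\Big)\le2d\rho,\qquad \rho:=\frac{\prod_{i\le N} g(\tau_i)-1}{\varphi(e)} .
\]

\textit{\underline{Step 3: Choosing the exponent.}} To obtain \eqref{max}, we need an even $q$ with $\rho\le e^{-\ell}/4$.

If $\ell\le3$, take $q=2$. Then $g(x)=1+x^2\le e^{x^2}$ and $\varphi(e)=2e^2$, so it suffices that
\[
e^\ell\big(e^{1/(2\ell)}-1\big)\le e^2/2=3.69\ldots
\]
The left side is convex in $\ell$, being the sum over $j\ge1$ of the log-convex functions $e^\ell(2\ell)^{-j}/j!$. Its values at the endpoints $\ell=1/2$ and $\ell=3$ are $2.83\ldots$ and $3.64\ldots$, so the inequality holds.

If $\ell>3$, take $q=2\lceil\ell\rceil$. On $[0,\infty)$ we have $g\ge1$ and $g''\le q(q-1)(1+x)^{q-1}=(q-1)(q+g')$. With $w=g'/g$, it follows that
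\[
(\log g)''\le q(q-1)+(q-1)w-w^2\le\tfrac54q(q-1).
\]
Since $g(0)=1$ and $g'(0)=0$, this gives $\log g(x)\le\frac58q(q-1)x^2$. Also $\varphi(e)\ge(1+e)^q\ge e^{1.3q}$. Thus
\[
\log\rho\le\frac{5q(q-1)}{16\ell}-1.3q
\le-1.35\ell+\max\Big\{-0.625,\ \frac{0.625}\ell-0.725\Big\},
\]
where we bounded a convex function of $q\in[2\ell,2\ell+2]$ by its values at the endpoints. For $\ell>3$ the right side is less than $-\ell-1.55<-\ell-\log4$. This proves \eqref{max}.

\medskip
\textit{\underline{Step 4: Summing over epochs.}} For $N\in\mathcal N$, condition \eqref{cond} says that $b(\delta,N)\le e$. Applying \eqref{max} with $\varepsilon=\delta$ and letting $N$ increase through $\mathcal N$, we get
\[
\Prob\big(\exists n\in\mathcal N\colon\|\bm D_n\|\ge e\big)\le\delta/2 .
\]
Put $N_k:=\lfloor\eta^{k+1}\rfloor$ and $b_k:=b(\delta/h(k),N_k)$. The last bound covers all epochs with $b_k>e$ at once. For an epoch with $b_k\le e$, we may apply \eqref{max} with $\varepsilon=\delta/h(k)\le\delta$ and $N=N_k$. Since $n\le N_{k_n}$,
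\[
\Prob\big(\exists n\in\mathcal N\colon\|\bm D_n\|\ge b_{k_n}\big)
\le\frac\delta2+\sum_{k\colon b_k\le e}\Prob\Big(\max_{n\le N_k}\|\bm D_n\|\ge b_k\Big)
\le\frac\delta2+\sum_{k\ge0}\frac{\delta}{2h(k)}\le\delta .
\]
This is the claimed bound. \hfill$\square$

\begin{remark}\label{conventions}
In \cite{PR}, $\sigma_i$ is written as $\eta_i\|\bm X_i-\bm\Sigma\|$ and used as a deterministic bound, as \cite[Corollary~5.6]{HNTW} requires. We have made this explicit. The assumption $\sigma_1>0$ only rules out a zero threshold, which is always attained.

The only nontrivial values of $\delta$ that Theorem~\ref{main} omits are $e^{-1/2}<\delta<1$ when $d=1$, and the conclusion cannot hold on all of that range. Take $X_i$ uniform on $\{0,2\}$, $\sigma_i=\eta_i=10^{-i}$, $\eta=3/2$, $\delta=0.99$ and $h(0)=1.01$. Then \eqref{cond} holds for all $n$, but with probability one
\[
|Z_1-E_1|=0.1>0.07>t(\delta/h(0),1).
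\]
The argument of \cite{PR} does not cover the omitted range either, because its tail estimate carries the prefactor $\max\{d,e\}$.
\end{remark}

\begin{remark}
The tail estimate that \cite{PR} takes from \cite{HNTW} is valid for deviations up to $eM_n$. Since $h(k)\to\infty$, the thresholds of late epochs leave this range even under \eqref{cond}. Step~4 closes this gap by treating those epochs together, which is the purpose of the factor $1/2$ in \eqref{max}.

To see the effect of removing $\|\bm E_n\|$, suppose that $\|\bm\Sigma\|=\mu$ and $\|\bm X_i-\bm\Sigma\|\le L$, and run $n$ steps of size $1/n$, with $n$ large enough for \eqref{cond}. Up to iterated logarithms, our boundary has order
\[
Le^{\mu}\sqrt{\frac{\log(d/\delta)}n}.
\]
This matches the fixed-time bound of \cite{HNTW}, whereas the boundary of \cite{PR} has $e^{2\mu}$ in place of $e^\mu$.
\end{remark}

\end{document}
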